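# Infinite GMRES Beyond the Taylor Disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that infinite GMRES for $A(s)x(s)=z$ can converge far outside the disk of convergence of the Taylor series of $A$, although it sees $A$ only through that series. Suppose that $x$ is a multivalued algebraic function with linearly independent branches and a polynomial left inverse. In exact arithmetic, the original method then converges geometrically to a branch of $x$ on an open subset of $\mathbb C$ of full measure. The scaled variant does the same within its scaling disk. A Green function on the Riemann surface of $x$ determines the limit, the exact decay rate of the linearized residual and, almost everywhere, the exact convergence factor of the error. It also gives the limiting distribution of the infinite Arnoldi Ritz values. Both nondegeneracy conditions can be enforced by appending one equation per branch. For square roots with real branch points, the limit is the principal branch on the whole slit domain, poles excepted. For arbitrary singularities, a left inverse alone yields an explicit convergence region for the scaled variant.

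## 1. Introduction

Let $A(s)\in\mathbb C^{n\times n}$ be analytic near the origin, with $A_0:=A(0)$ nonsingular, and let $z\ne0$. We are interested in solving
$$A(s)x(s)=z$$
for many complex values of $s$ with a single factorization of $A_0$.

Infinite GMRES (infGMRES) does this by running GMRES on a companion linearization of the Taylor series of $A$. Jarlebring and Correnty [8] derived it from the infinite Arnoldi method [9]. A right-preconditioned variant was introduced in [3] and used in contour-integral eigensolvers in [12]. Gao and Jiang [5] exploited the block Toeplitz structure of its Krylov matrix to obtain faster algorithms, a residual formula and a residual lower bound.

The available analysis does not describe what happens past a singularity of $A$. The upper bounds in [3, 8] concern a truncated companion matrix, and [5] treats analyticity of $A$ up to radius $|s|$ as a prerequisite for applying the method. Yet absorbing boundary conditions produce poles and branch points, and a large scaling factor moves them into the unit disk. The companion operator is then unbounded. We know of no earlier convergence theorem for infGMRES outside the Taylor disk.

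We show that the method performs analytic continuation. For example, let
$$A(s)=B(s)+\sqrt{1-s}\,M,\qquad z\notin\operatorname{Range}M,\qquad MA_0^{-1}z\ne0,$$
where $B$ is a matrix polynomial. The iterates of [8] then satisfy
$$\limsup_{m\to\infty}\|\widetilde x_m(s)-x(s)\|^{1/m}\le\left|\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}}\right| \tag{1.1}$$
at every $s\in\mathbb C\setminus[1,\infty)$ that is not a pole of $x$, with equality almost everywhere. At $s=-8$ the Taylor terms grow roughly like $8^m$, while the factor in (1.1) is $1/2$.

Our main result, Theorem 4.7, gives the limit and the exact rates for any finite number of branches, under Hypotheses 3.2 and 4.1. It covers the scaled variant on its disk and, for algebraic $x$, the original method on the whole plane. Under the same hypotheses, Theorem 4.8 describes the Ritz values. All results are asymptotic and assume exact arithmetic.

The starting point is the Toeplitz structure of [5], which we read as multiplication of principal parts by $x$. This links infGMRES to Padé theory, where the closest earlier results are found. Stahl [14] proved convergence in capacity of Padé approximants to functions with branch points. Hermite–Padé approximants on compact Riemann surfaces were treated by Nuttall [13], by Komlov, Palvelev, Suetin and Chirka [11], and by Komlov [10]. For the original infGMRES, the partition into sheets that appears below is Nuttall's, and the rate per Taylor coefficient is that of type II approximants in [10]. The convergence in [10] is in capacity, which allows spurious poles. The infGMRES iterates are not Hermite–Padé approximants, and they converge locally uniformly.

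Section 2 recalls the two variants. Section 3 turns them into an extremal problem and treats arbitrary singularities. Section 4 proves the main theorem. Section 5 computes the rates for square roots and discusses scaling. Section 6 concludes.

## 2. Review of infGMRES

Near the origin write
$$A(\zeta)=\sum_{j\ge0}A_j\zeta^j,\qquad x(\zeta)=\sum_{j\ge0}a_{j+1}\zeta^j .$$
Then $A_0a_1=z$ and $A_0a_m=-\sum_{j=1}^{m-1}A_ja_{m-j}$ for $m\ge2$. Both variants apply GMRES to a system $(I-s\mathcal B)v=v_0$ on finitely supported sequences of blocks in $\mathbb C^n$, with the Euclidean norm.

**Scaled variant (S)** [3, 5]. Here $v_0=(z,0,\dots)$ and
$$\mathcal B(u_0,u_1,\dots)=\Big(0,\;A_0^{-1}\Big(u_0-\sum_{i\ge1}A_iu_i\Big),\;u_1,u_2,\dots\Big).$$
Hence
$$\mathcal B^jv_0=(0,a_j,a_{j-1},\dots,a_1,0,\dots),\qquad j\ge1, \tag{2.1}$$
which is the Toeplitz structure of [5]. The method is normally applied to $A(s_0+ws)$ with a scaling factor $w>0$. We assume this substitution has been made, and put $\Delta=\mathbb D=\{|s|<1\}$ and $d_k=1$.

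**Factorial variant (F)** [8]. In the original method $v_0=(a_1,0,\dots)$ and
$$\mathcal B(u_0,u_1,\dots)=\Big(-A_0^{-1}\sum_{i\ge0}i!\,A_{i+1}u_i,\;\frac{u_0}{1},\frac{u_1}{2},\dots\Big).$$
By induction,
$$\mathcal B^jv_0=\Big(\frac{a_{j+1}}{0!},\frac{a_j}{1!},\dots,\frac{a_1}{j!},0,\dots\Big). \tag{2.2}$$
Its Arnoldi process is the Taylor version of the infinite Arnoldi method [9]. We put $\Delta=\mathbb C$ and $d_k=1/(k-1)!$.

In both cases, step $m$ chooses $p(\theta)=\sum_{j<m}p_j\theta^j$ to minimize $\|r(\mathcal B)v_0\|$, where $r(\theta)=1-(1-s\theta)p(\theta)$. The minimum is the linearized residual $\mathcal R_m(s)$, and the output is
$$\widetilde x_m(s)=\sum_{j<m}p_ja_{j+1}.$$
The output is exact at $s=0$, so we assume $s\neq0$.

## 3. Infinite GMRES as an extremal problem

### 3.1. Principal parts

Let $\operatorname{pp}f$ be the principal part of $f$ at $0$, and let $f[k]$ be its coefficient of $\zeta^{-k}$. For $\varphi\in\mathcal P_m:=\operatorname{span}\{\zeta^{-1},\dots,\zeta^{-m}\}$ we always write
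$$\psi=\operatorname{pp}(\varphi x),\qquad \|\varphi\|_*^2=\sum_{k=1}^m d_k^2\|\psi[k]\|^2 .$$
This is a Hilbert norm because $a_1\neq0$. Let $\varphi_j\in\mathcal P_j$, $j\ge1$, be orthonormal, let $\psi_j=\operatorname{pp}(\varphi_jx)$, and define
$$\kappa_m(s)=\sum_{j\le m}|\varphi_j(s)|^2,\qquad \xi_m(s)=\frac1{\kappa_m(s)}\sum_{j\le m}\overline{\varphi_j(s)}\,\psi_j(s). \tag{3.1}$$
By the Cauchy–Schwarz inequality,
$$\kappa_m(s)^{1/2}=\max_{\varphi\in\mathcal P_m,\ \|\varphi\|_*=1}|\varphi(s)|,\qquad \xi_m(s)=\frac{\psi(s)}{\varphi(s)}\ \text{ for any maximizer}. \tag{3.2}$$

**Lemma 3.1 (Iterates from principal parts).** *For (S),*
$$\mathcal R_m=(\|z\|^{-2}+\kappa_m)^{-1/2},\qquad \widetilde x_m=\big(1-\mathcal R_m^2/\|z\|^2\big)\,\xi_m .$$
*For (F),*
$$\mathcal R_m=|s|^{-1}\kappa_{m+1}^{-1/2},\qquad \|\widetilde x_m-\xi_{m+1}\|\le\mathcal R_m .$$
*The reciprocals of the nonzero Ritz values at step $m$ are the finite zeros of $\varphi_m$ for (S), and of $\varphi_{m+1}$ for (F).*

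The first identity is the residual formula of [5] in another basis.

*Proof.* The polynomial $r=\sum r_i\theta^i$ ranges over all polynomials of degree at most $m$ with $r(1/s)=1$. Comparing coefficients gives $p_j=\sum_{i>j}r_is^{j-i}$. Thus $\widetilde x_m(s)$ is the value at $s$ of $\operatorname{pp}\big(r(1/\zeta)x(\zeta)\big)$.

For (S), put $\varphi=r(1/\zeta)-r_0$. Then $r_0=1-\varphi(s)$ and $\widetilde x_m=\psi(s)$, and (2.1) gives
$$\|r(\mathcal B)v_0\|^2=|r_0|^2\|z\|^2+\|\varphi\|_*^2 .$$
For fixed $\varphi(s)=\tau$, the minimum is $\|z\|^2|1-\tau|^2+|\tau|^2/\kappa_m$, and the minimizer has $\psi(s)=\tau\xi_m$. The best choice is $\tau=\|z\|^2\kappa_m/(1+\|z\|^2\kappa_m)$, which gives both formulas.

For (F), put $\varphi=\zeta^{-1}r(1/\zeta)\in\mathcal P_{m+1}$. The constraint is $\varphi(s)=1/s$, and (2.2) gives $\|r(\mathcal B)v_0\|=\|\varphi\|_*$. Moreover, $\widetilde x_m=s\psi(s)-\psi[1]$ and $\|\psi[1]\|\le\|\varphi\|_*$. Now use (3.2).

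The Ritz values are the zeros of the monic polynomial $\chi$ of degree $m$ that minimizes $\|\chi(\mathcal B)v_0\|$. By the same norm identities, $\chi(1/\zeta)$ is a multiple of $\varphi_m$ for (S), and of $\zeta\varphi_{m+1}$ for (F). ∎

### 3.2. A left inverse of the solution

Call a function on $\Delta$ *regular* if it is holomorphic in case (S), and a polynomial in case (F).

**Hypothesis 3.2.** *There is a regular row vector $\ell$ on $\Delta$ with $\ell(\zeta)x(\zeta)=1$ near $0$.*

This holds for almost every $z$ when the singular terms of $A$ have small rank. Indeed, let $A=B+\sum_jf_jM_j$, with $B$ regular and the $f_j$ analytic at $0$, and suppose that
$$z\notin\textstyle\sum_j\operatorname{Range}M_j. \tag{3.3}$$
Choose $v$ with $v^*M_j=0$ for all $j$ and $v^*z=1$, and take $\ell=v^*B$. For any system, the hypothesis also holds after appending the equation $x_{n+1}=1$.

Put $\widehat x=(1;x)$ and $\widehat\psi=(\varphi;\psi)=\operatorname{pp}(\varphi\widehat x)$.

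**Lemma 3.3 (Coefficient bound).** *Under Hypothesis 3.2, $\|\widehat\psi[k]\|\le e^{o(m)}/d_k$, uniformly for $1\le k\le m$ and for $\varphi\in\mathcal P_m$ with $\|\varphi\|_*\le1$.*

*Proof.* By definition $\|\psi[k]\|\le1/d_k$. Since $\varphi=\operatorname{pp}(\ell\psi)$, we have $\varphi[k]=\sum_{i=0}^{m-k}\ell_i\psi[k+i]$, where $\ell_i$ are the Taylor coefficients of $\ell$. For (S), $\sum_{i<m}\|\ell_i\|\le e^{o(m)}$. For (F), the number of terms is bounded and $d_k/d_{k+i}\le m^i$. ∎

For (S) it follows that $\mathcal R_m(s)^{1/m}\to1$ when $|s|\ge1$, which is why we work on $\mathbb D$.

**Remark 3.4.** Without Hypothesis 3.2 the method can converge to a wrong limit. Apply (S) with $n=1$, $z=1$ and $A(s)=(1-s/\rho)^{-1}$, where $0<\rho<1$. Then $\psi_j=\zeta^{-j}$ and $\varphi_j=(\zeta^{-j}-\rho^{-j})/(1-\zeta/\rho)$. For $\rho<|s|<1$, Lemma 3.1 gives $\mathcal R_m=O(\rho^m)$, while $\widetilde x_m=O((\rho/|s|)^m)\to0\ne x(s)$.

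### 3.3. Convergence past arbitrary singularities

We write $u_m\preceq v_m$ on an open set if, for every compact subset and every $\varepsilon>0$, we have $u_m\le e^{\varepsilon m}v_m$ there for all large $m$. Bounds for unit vectors $\varphi\in\mathcal P_m$ are uniform in $\varphi$.

The next construction is the usual removal of periods, as in Widom [15].

**Lemma 3.5 (Comparison functions).** *Let $g$ be the Green function of a Riemann surface with pole $o$, and let $K$ be a compact set containing $o$. On a neighborhood of $K$ there are meromorphic functions $E_m$ with divisor $-m\,o$ such that $\log|E_m|=mg+O(1)$ on $K$.*

*Proof.* Take a smoothly bounded, relatively compact domain containing $K$, and a basis $\gamma_1,\dots,\gamma_l$ of its first homology group that avoids $o$. On a noncompact Riemann surface, holomorphic differentials with arbitrary prescribed periods exist (Behnke–Stein [4, §28]). Choose $\omega_j$ with $\int_{\gamma_k}\omega_j=2\pi i\delta_{jk}$.

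The differential $2m\,\partial g$ has residue $-m$ at $o$ and purely imaginary periods. For suitable $b_j\in[0,1)$, all periods of $2m\,\partial g+\sum b_j\omega_j$ therefore lie in $2\pi i\mathbb Z$. Let $E_m$ be the exponential of a suitably normalized primitive. The functions $\operatorname{Re}\int\omega_j$ are single-valued and bounded on $K$, which gives the estimate. ∎

For a plane domain $D\ni0$, let $g_D$ be its Green function with pole $0$.

**Theorem 3.6 (A convergence region).** *Consider (S) under Hypothesis 3.2. Suppose $x$ continues meromorphically to a domain $D$ with $0\in D\subset\mathbb D$. Away from $0$ and the poles of $x$ in $D$,*
$$\mathcal R_m\preceq e^{-mg_D},\qquad \|\widetilde x_m-x\|\preceq\big(e^{-2g_D(s)}/|s|\big)^m .$$

*Proof.* The Green functions of an exhaustion converge to $g_D$. We may thus assume that $\overline D\subset\mathbb D$, that $\partial D$ is smooth, and that $x$ is meromorphic near $\overline D$. Let $\beta$ be a nonzero polynomial of least degree with $\beta x$ holomorphic near $\overline D$.

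Let $\Gamma=\{g_D=\varepsilon\}$, with $\varepsilon$ a small noncritical value. Apply Lemma 3.5 on $\{g_D\ge\varepsilon\}$, and put $F=\beta E_m$ and $\varphi=\operatorname{pp}F$. For $g_D(s)>\varepsilon$, the residue theorem gives
$$\psi[k]=\frac1{2\pi i}\int_\Gamma\zeta^{k-1}Fx\,d\zeta,\qquad F(s)-\varphi(s)=\frac1{2\pi i}\int_\Gamma\frac{F\,d\zeta}{\zeta-s}.$$
Hence $\|\varphi\|_*$ and $F(s)-\varphi(s)$ are $O(e^{\varepsilon m})$. As $\varepsilon$ is arbitrarily small, (3.2) gives $e^{mg_D}\preceq\kappa_m^{1/2}$.

Now let $\varphi\in\mathcal P_m$ be any unit vector. The function $\beta(\psi-\varphi x)$ is holomorphic near $\overline D$. By Lemma 3.3, its norm on $\partial D$ is at most $e^{o(m)}|\zeta|^{-m}$. The harmonic function with boundary values $-\log|\zeta|$ is $-\log|\zeta|-g_D$. The maximum principle therefore yields
$$\|\psi-\varphi x\|\preceq|s|^{-m}e^{-mg_D}.$$
Apply this to the maximizer in (3.2) and use Lemma 3.1. ∎

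With $D=\mathbb D$ the error bound is $|s|^m$, so poles of $A$ do not obstruct convergence.

For logarithms or fractional powers branching at $\rho\in(0,1)$, take $D=\mathbb D\setminus[\rho,1)$. The conformal map $s/(1+s)^2$ shows that at $s=-e^{-\tau}$,
$$\sinh(g_D/2)=\vartheta\sinh(\tau/2),\qquad\vartheta=2\sqrt\rho/(1+\rho).$$
Convexity gives $g_D\ge\vartheta\tau$. If $\rho\ge1/13$, then $\vartheta>1/2$, and the method converges on all of $(-1,0)$ except at poles of $x$. This reaches thirteen times as far as the branch point.

## 4. Exact convergence rates past branch points

### 4.1. The Riemann surface of the solution

**Hypothesis 4.1.** *There are a connected Riemann surface $\Omega$, a proper holomorphic map $\pi:\Omega\to\Delta$ of degree $N\ge2$, and an unramified point $o\in\pi^{-1}(0)$ with the following properties.*

1. *The germ $x\circ\pi$ at $o$ continues to a meromorphic function on $\Omega$, also denoted by $x$.*
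2. *Some fiber of $\pi$ consists of $N$ points at which the values of $x$ are finite and linearly independent.*
3. *In case (F), $x$ is algebraic: $\Omega=X\setminus\pi^{-1}(\infty)$, where $X$ is a compact Riemann surface on which $\pi$ and $x$ are meromorphic.*

We assume Hypotheses 3.2 and 4.1 throughout this section.

When items 1 and 3 hold, the remaining conditions can be enforced. Choose a meromorphic function $t$ on $\Omega$ (on $X$ for (F)) that is finite at $o$ and takes $N$ distinct finite values on some fiber. Append the equations $u_1=1$ and $u_{k+1}=tu_k$ for $1\le k<N$. The enlarged solution contains $1,t,\dots,t^{N-1}$. This gives Hypothesis 3.2, and a Vandermonde determinant gives item 2. A related enlargement is used in [2] for parameter-dependent right-hand sides.

We define a function $g$ on $\Omega$ and normalizing factors $\Lambda_m$.

**Case (S).** Let $g$ be the Green function of $\Omega$ with pole $o$, and let $\Lambda_m=1$. Since $-\log|\pi|$ is positive and superharmonic with a logarithmic pole at $o$, the Green function exists and $0<g\le-\log|\pi|$.

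**Case (F).** Let $\infty_j$ be the poles of $\pi$, with orders $n_j$, so that $\sum n_j=N$. Let $g$ be harmonic on $\Omega\setminus\{o\}$, with $g+\log|\pi|$ bounded near $o$ and
$$g+N^{-1}\log|\pi|\to c_j\ \text{ at }\infty_j,\qquad \textstyle\sum_jn_jc_j=0 .$$
The logarithmic charges sum to zero, so $g$ exists, and the last condition fixes its additive constant. Up to a factor $-N$ and a constant, it is Nuttall's function [13]. Let $\Lambda_m=\Gamma(1+m/N)$.

In both cases, list the fiber over $s$, with multiplicity, as $P_1(s),\dots,P_N(s)$, in such a way that the values $g_k(s)=g(P_k(s))$ satisfy $g_1\ge\dots\ge g_N$. Each $g_k$ is continuous on $\Delta\setminus\{0\}$. Put
$$\Sigma=\{s\in\Delta:g_1(s)=g_2(s)\}.$$
This set is closed in $\Delta$ and does not contain $0$. Off $\Sigma$, the point $P_1(s)$ is unramified and depends holomorphically on $s$. Thus
$$x^\star(s):=x(P_1(s))$$
is meromorphic on $\Delta\setminus\Sigma$ and agrees with the original solution near $0$. Wherever $A$ continues along with $x$, the vector $x^\star$ solves the system for the corresponding branch of $A$. Let $U$ be $\Delta\setminus\Sigma$ with $0$ and the poles of $x^\star$ removed.

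**Lemma 4.2 (The exceptional set).** *The set $\Sigma$ has area zero.*

*Proof.* Otherwise two distinct local inverses $\sigma,\sigma'$ of $\pi$ satisfy $g\circ\sigma=g\circ\sigma'$ on a set of positive area. By real analyticity, the identity holds on a disk and persists under continuation along paths avoiding $0$ and the critical values. As $\Omega$ is connected, we can continue until $\sigma$ is the local inverse at $o$. Since $\pi$ is injective near $o$, the point $\sigma'(s)$ stays away from $o$ as $s\to0$. Then $g\circ\sigma\to\infty$ while $g\circ\sigma'$ remains bounded, a contradiction. ∎

Call a function on $\Omega$ *regular* if it is holomorphic and, in case (F), meromorphic on $X$. If $P_0\in\Omega$ is not a pole of $x$, there is a regular scalar function $\beta$ with
$$\beta\widehat x\ \text{ regular},\qquad\beta(P_0)\ne0. \tag{4.1}$$
This follows from the Weierstrass theorem on $\Omega$ for (S), and from the Riemann–Roch theorem for (F) [4, §§16, 26].

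The trace $(\operatorname{Tr}f)(s)=\sum_kf(P_k(s))$ maps holomorphic functions to holomorphic functions, and meromorphic ones to meromorphic ones. Choose a constant $N\times(n+1)$ matrix $Z$ such that $Z\widehat x$ has independent values on some fiber, and put
$$y=(Z\widehat x)^T\big[\operatorname{Tr}(Z\widehat x\,\widehat x^TZ^T)\circ\pi\big]^{-1}Z .$$
This row vector is meromorphic on $\Omega$, and on $X$ in case (F). If $Y$ has columns $Z\widehat x(P_k)$, the matrix in brackets is $YY^T$. Hence, off a discrete set of fibers,
$$y(P_j)\,\widehat x(P_k)=\delta_{jk}. \tag{4.2}$$

We will use the following consequence of the maximum principle on small circles. If $f_m$ are holomorphic, $u$ is continuous and real-valued, and $\|f_m\|\preceq\Lambda_me^{mu}$ off a discrete set, then the bound also holds across that set.

### 4.2. Comparison functions for factorial weights

Consider (F) and fix $\varepsilon>0$. Take any $R$ so large that $\{|\pi|\ge R\}$ is a disjoint union of closed disks $V_j\ni\infty_j$ on which $|g+N^{-1}\log|\pi|-c_j|\le\varepsilon$. Put
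$$k_j=\Big\lfloor\frac mN+\frac{mc_j}{\log m}\Big\rfloor,\qquad W_k=(k-1)!\,R^{-k}.$$
The correction $mc_j/\log m$ balances the factorial weights among the points at infinity. Since $W_k$ eventually increases to infinity,
$$W_k\le W_{k'}\quad\text{whenever }k\le k'\text{ and }k'\text{ is large}. \tag{4.3}$$

**Lemma 4.3 (Balanced comparison functions).** *There are an integer $c$ independent of $m$, effective divisors $D_m^\pm$ supported in $\{R<|\pi|<\infty\}$, and meromorphic functions $E_m^\pm$ on $X$ with divisors*
$$-m\,o+\textstyle\sum_jn_j(k_j\mp c)\,\infty_j\pm D_m^\pm,$$
*such that $\log|E_m^\pm|=mg+o(m)$ uniformly on $\{|\pi|\le R\}$. For $k=k_j+O(1)$,*
$$\big|\log\big(\Lambda_m|E_m^\pm|/W_k\big)\big|\le\varepsilon m+o(m)\quad\text{on }\partial V_j. \tag{4.4}$$

*Proof.* Fix a closed disk $V\subset\{R<|\pi|<\infty\}$. We claim that every divisor of sufficiently large degree is linearly equivalent to an effective divisor supported in $V$. This is clear in genus zero. In genus $\mathfrak g\ge1$, consider the Abel–Jacobi map on $V^{\mathfrak g}$ with base point in $V$. No nonzero holomorphic differential vanishes on $V$, so this map has an invertible derivative somewhere. Its image contains a ball, and finitely many copies of that ball add up to the whole Jacobian torus. Abel's theorem now proves the claim, after adding a multiple of the base point.

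We have $0\le m-\sum n_jk_j<N$. For large fixed $c$, the claim provides $D_m^\pm$ of bounded degree such that the stated divisors are principal.

The function $\log|E_m^\pm|-mg$ is harmonic on $X$ apart from logarithmic charges in $V\cup\pi^{-1}(\infty)$, of total variation $O(m/\log m)$. After multiplying $E_m^\pm$ by a constant, it is the potential of these charges for a fixed Green kernel of the Laplacian on $X$. That kernel is bounded away from the diagonal, so the function is $O(m/\log m)$ on $\{|\pi|\le R\}$.

Finally, Stirling's formula gives $W_k=\Lambda_mR^{-m/N}e^{mc_j+o(m)}$ for $k=k_j+O(1)$. This proves (4.4). ∎

### 4.3. Upper and lower bounds

The key observation is that suitable combinations of the entries of $\widehat\psi$ have a pole at only one of the $N$ points over the origin.

**Lemma 4.4 (Growth on each sheet).** *Let $\eta$ be a regular row vector on $\Omega$ with $\eta(P_j)\widehat x(P_k)=0$ for $j\ne k$, off a discrete set of fibers. For unit vectors $\varphi\in\mathcal P_m$, the function $h=\eta\cdot(\widehat\psi\circ\pi)$ is holomorphic on $\Omega\setminus\{o\}$ and satisfies $|h|\preceq\Lambda_me^{mg}$ there.*

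*Proof.* Let $\sigma$ be the local inverse of $\pi$ at $o$. Near $0$, the function $\widehat\psi-\varphi\cdot(\widehat x\circ\sigma)$ is holomorphic. Near any other point over $0$, the row $\eta$ annihilates $\widehat x\circ\sigma\circ\pi$. So the only possible pole of $h$ is $o$, and its order is at most $m$.

*Case (S).* The function $\log|h|-mg$ is subharmonic on $\Omega$. By Lemma 3.3 and $g>0$, it is at most $m\log(1/R)+o(m)$ on $\{|\pi|=R\}$, for each $R<1$. Apply the maximum principle and let $R\to1$.

*Case (F).* Use the setting of Section 4.2 and any $\beta$ from (4.1). The functions $F=h/E_m^-$ and $f=\beta F\widehat x$ are holomorphic on $\Omega$. For $|s|<R$,
$$\operatorname{Tr}f(s)=\sum_j\frac1{2\pi i}\int_{|\zeta|=R}\frac{\operatorname{Tr}_jf(\zeta)}{\zeta-s}\,d\zeta,$$
where $\operatorname{Tr}_j$ sums over the part of the fiber in $V_j$. Expand
$$f=\sum_{k=1}^m\beta\widehat x\,\frac{\eta\,\widehat\psi[k]}{\pi^kE_m^-}.$$
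There is a constant $C$ such that each term with $k>k_j+C$ is holomorphic on $V_j$ and vanishes at $\infty_j$. These terms contribute nothing to the $j$th integral. By Lemma 3.3, (4.3) and (4.4), each remaining term is bounded on $\partial V_j$ by
$$e^{o(m)}W_k/|E_m^-|\le\Lambda_me^{\varepsilon m+o(m)}.$$
Thus $\|\operatorname{Tr}f\|\preceq\Lambda_me^{\varepsilon m}$ on $\{|s|<R\}$.

By (4.2), $\beta F=y\cdot(\operatorname{Tr}f)\circ\pi$. So $|F|\preceq\Lambda_me^{\varepsilon m}$ on $\{|\pi|<R\}$, first off a finite set and then everywhere. Multiply by $|E_m^-|$. Since $\varepsilon$ is arbitrarily small and $R$ arbitrarily large, the bound follows. ∎

Put $\Pi=\operatorname{Tr}(\widehat xy)$. By (4.2), $(I-\Pi)\widehat x(P_k)=0$ for every $k$. Choose a regular function $\delta\not\equiv0$ on $\Delta$ such that $\delta y$ and $\delta\Pi$ are regular, where we also write $\delta$ for $\delta\circ\pi$. Set $h=\delta y\cdot(\widehat\psi\circ\pi)$. Then
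$$\delta\widehat\psi=\sum_{k=1}^Nh(P_k)\,\widehat x(P_k)+\delta(I-\Pi)\widehat\psi .$$
Lemma 4.4 applies to $\eta=\delta y$. It also applies to each row of $\delta(I-\Pi)$, and we evaluate that bound at $P_N(s)$. Off a discrete subset of $\Delta$, we obtain
$$\|\delta\widehat\psi-h(P_1)\,\widehat x(P_1)\|\preceq\Lambda_me^{mg_2}. \tag{4.5}$$
Take the first component of this vector, or multiply it by $[-x^\star,\ I]$. After removing the discrete set, we have for all unit vectors $\varphi\in\mathcal P_m$
$$|\varphi|\preceq\Lambda_me^{mg_1}\ \text{ on }\Delta\setminus\{0\},\qquad \|\psi-\varphi x^\star\|\preceq\Lambda_me^{mg_2}\ \text{ on }U. \tag{4.6}$$

The first bound is attained. Let $\gamma$ be the value of $g+\log|\pi|$ at $o$.

**Lemma 4.5 (Extremal growth).** *We have $\Lambda_me^{mg_1}\preceq\kappa_m^{1/2}$ on $U$, and $|\varphi_m[m]|\ge\Lambda_me^{m\gamma-o(m)}$.*

*Proof.* Let $P_0=P_1(s_0)$ with $s_0\in U$, or let $P_0=o$. Choose $\beta$ as in (4.1) and fix a small $\varepsilon>0$. For (F), put $F=\beta E_m^+$. For (S), put $F=\beta E_m$, using Lemma 3.5 on $\{|\pi|\le R\}$ with $R=e^{-\varepsilon}$. Let $\varphi\in\mathcal P_m$ be the principal part of $F$ at $o$ in the coordinate $\zeta=\pi$. Then $\operatorname{Tr}(F\widehat x)$ is holomorphic for $0<|\zeta|\le R$ and has principal part $\widehat\psi$. We claim that
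$$\|\varphi\|_*\le\Lambda_m^{-1}e^{\varepsilon m+o(m)}. \tag{4.7}$$

*Case (S).* On $|\zeta|=R$ the trace is $O(e^{\varepsilon m})$, because $g\le-\log|\pi|$. Cauchy's estimates give (4.7). They also give $\operatorname{Tr}F-\varphi=O(e^{\varepsilon m})$ locally in $|\zeta|<R$.

*Case (F).* The trace is rational, has no finite pole except $0$, and vanishes at infinity for large $m$. It therefore equals $\widehat\psi$, and $\varphi=\operatorname{Tr}F$. The partial trace $\operatorname{Tr}_j(F\widehat x)$ is holomorphic for $|\zeta|\ge R$. For some constant $C$, its coefficient of $\zeta^{-k}$ vanishes when $k<k_j-C$. For $k\ge k_j-C$, Cauchy's estimate, (4.3) and (4.4) bound $d_k$ times this coefficient by
$$O\big(\max_{\partial V_j}|E_m^+|/W_k\big)\le\Lambda_m^{-1}e^{\varepsilon m+o(m)}.$$
Summing over $j$ and $k\le m$ gives (4.7).

If $P_0=P_1(s_0)$, then near $s_0$ the term $F(P_1)$ dominates $\operatorname{Tr}F$, since $g_1>g_2$ and $\beta(P_0)\ne0$. For small $\varepsilon$ we get $|\varphi|=e^{mg_1+o(m)}$ on a neighborhood of $s_0$ independent of $\varepsilon$. With (3.2) and (4.7), this proves the first assertion.

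If $P_0=o$, then $|\varphi[m]|=e^{m\gamma+o(m)}$. The second assertion follows because $\varphi_m$ maximizes $|\varphi[m]|$ among unit vectors of $\mathcal P_m$. ∎

For sharpness we need the individual orthonormal functions. We use the following compactness theorem [7, Theorem 4.1.9], which carries over to connected Riemann surfaces through charts. Suppose subharmonic functions $v_m$ are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$, and $\limsup v_m\le v$ pointwise along that subsequence.

**Lemma 4.6 (Orthonormal functions).** *Let $h_m=\delta y\cdot(\widehat\psi_m\circ\pi)$, where $\widehat\psi_m=(\varphi_m;\psi_m)$. Then*
$$\frac1m\log\frac{|h_m|}{\Lambda_m}\to g\ \text{ in }L^1_{\rm loc}(\Omega),\qquad \frac1m\log\frac{|\varphi_m|}{\Lambda_m}\to g_1\ \text{ in }L^1_{\rm loc}(\Delta).$$

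*Proof.* Let $l$ be the order of vanishing of $\delta$ at $0$. Near $o$, the function $h_m-\delta\varphi_m$ is holomorphic. For $m>l$, the pole of $h_m$ thus has order $m-l$, with leading coefficient a fixed nonzero multiple of $\varphi_m[m]$. Hence
$$v_m=m^{-1}\big(\log|h_m/\Lambda_m|-(m-l)g\big)$$
is subharmonic on $\Omega$. Lemma 4.4 and the maximum principle give $\limsup v_m\le0$ locally uniformly. Lemma 4.5 gives $\liminf v_m(o)\ge0$. Every subsequential limit $v$ therefore satisfies $v\le0=v(o)$, so $v\equiv0$. This proves the first limit.

By (4.5) and Lemma 4.2, the second limit holds locally in measure. The functions $m^{-1}\log|s^m\varphi_m(s)/\Lambda_m|$ are subharmonic on $\Delta$, and locally uniformly bounded above by (4.6). The compactness theorem upgrades the convergence to $L^1_{\rm loc}$. ∎

### 4.4. The convergence theorem

**Theorem 4.7 (Analytic continuation by infGMRES).** *Assume Hypotheses 3.2 and 4.1. For both (S) and (F), the open set $U$ has full measure in $\Delta$, and the following hold.*

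1. *Locally uniformly on $U$, $\ (\Lambda_m\mathcal R_m(s))^{1/m}\to e^{-g_1(s)}$.*
2. *The iterates converge to $x^\star$ locally uniformly on $U$, and*
$$\|\widetilde x_m-x^\star\|\preceq e^{-m(g_1-g_2)}.$$
3. *For almost every $s\in U$,*
$$\limsup_{m\to\infty}\|\widetilde x_m(s)-x^\star(s)\|^{1/m}=e^{-(g_1(s)-g_2(s))}.$$

*Proof.* The set $U$ has full measure by Lemma 4.2. By (4.6) and Lemma 4.5,
$$\kappa_m^{1/2}=\Lambda_me^{mg_1+o(m)}\quad\text{locally uniformly on }U. \tag{4.8}$$
Since $\Lambda_{m+1}/\Lambda_m=e^{o(m)}$, part 1 follows from Lemma 3.1.

Apply the second bound of (4.6) to the maximizer in (3.2). This gives $\|\xi_m-x^\star\|\preceq e^{-m(g_1-g_2)}$. By Lemma 3.1, $\|\widetilde x_m-\xi_m\|\preceq e^{-2mg_1}$ for (S), where $g_1,g_2>0$. For (F), $\widetilde x_m-\xi_{m+1}$ decays faster than any geometric sequence. Both differences are exponentially smaller than $e^{-m(g_1-g_2)}$. This proves part 2 and reduces part 3 to a lower bound for $\xi_m-x^\star$.

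Pass to a subsequence along which both limits in Lemma 4.6 hold almost everywhere. For almost every $s\in U$, these limits and (4.2) hold on the fiber over $s$. Fix such an $s$ and put
$$\tau_m=\delta(s)\,y(P_2)\begin{bmatrix}1\\ \xi_m\end{bmatrix}=\delta(s)\,y(P_2)\begin{bmatrix}0\\ \xi_m-x^\star\end{bmatrix}.$$
By (3.1),
$$\kappa_m\tau_m-\kappa_{m-1}\tau_{m-1}=\overline{\varphi_m(s)}\,h_m(P_2).$$
Along the subsequence, the right side has modulus $\Lambda_m^2e^{m(g_1+g_2)+o(m)}$. Now (4.8) gives
$$\max(|\tau_m|,|\tau_{m-1}|)\ge e^{-m(g_1-g_2)-o(m)}.$$
Since $|\tau_m|=O(\|\xi_m-x^\star\|)$, part 3 follows. ∎

The linearized residual is therefore not a reliable error estimate in this regime. For (S) it decays with a strictly smaller factor than the error at almost every $s$. For (F) it decays superlinearly, while the error decays only linearly at almost every $s$.

### 4.5. Ritz values

Let $\mu_m$ assign mass $1/m$ to each zero of $\varphi_m$ in $\Delta$, counted with multiplicity. By Lemma 3.1, these zeros are the eigenvalue approximations of the infinite Arnoldi process.

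**Theorem 4.8 (Eigenvalue approximations).** *Assume Hypotheses 3.2 and 4.1. Then $\mu_m$ converges vaguely on $\Delta$ to $\frac1{2\pi}\nabla^2(g_1+\log|s|)$, which is supported on $\Sigma$. If $\lambda\in\Delta\setminus\Sigma$ is a pole of $x^\star$ of order $\nu$, then every neighborhood of $\lambda$ contains at least $\nu$ zeros of $\varphi_m$ for all large $m$.*

*Proof.* Add $\log|s|$ to the second limit in Lemma 4.6 and take distributional Laplacians. Since $g_1+\log|s|$ is harmonic off $\Sigma$, this proves the first assertion.

The second follows by an argument familiar from Gonchar [6]. Take a small disk about $\lambda$ whose closure lies in $U\cup\{\lambda\}$. Suppose that along a subsequence it contains fewer than $\nu$ zeros. Let $b_m$ be the monic polynomial with those zeros. We may assume $b_m\to b$, where $b$ is monic of degree less than $\nu$.

The functions $m^{-1}\log|\varphi_m/(\Lambda_mb_m)|$ are harmonic in the disk and converge to $g_1$ in $L^1$, hence locally uniformly. By (4.6), the holomorphic functions $b_m\psi_m/\varphi_m$ then converge uniformly to $bx^\star$ on a smaller circle about $\lambda$. Thus $bx^\star$ has no principal part at $\lambda$, which contradicts $\deg b<\nu$. ∎

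## 5. Square roots and parameter scaling

In general the method selects the cuts $\Sigma$ itself, and they need not be the cuts intended in the model. For square roots with real branch points, it selects the principal branch. Consider
$$A(s)=B(s)+\sum_{j=1}^qt_j(s)M_j,\qquad t_j(s)=\sqrt{1-s/\rho_j}, \tag{5.1}$$
where $B$ is regular and $\rho_1,\dots,\rho_q\in\Delta$ are distinct, real and nonzero. The principal roots are analytic on the slit domain $D$ obtained by removing from $\Delta$ the real rays $s/\rho_j\ge1$. For nonempty $I\subset\{1,\dots,q\}$ and $\sigma\in\{\pm1\}^q$, put
$$D_I=\Delta\setminus\Big\{s\in\mathbb R:\prod_{j\in I}(1-s/\rho_j)\le0\Big\}\supset D,\qquad\sigma_I=\prod_{j\in I}\sigma_j .$$

**Theorem 5.1 (Convergence on the slit domain).** *Let $A$ have the form (5.1), and assume (3.3). Suppose that at some $s\in\Delta$ the $2^q$ choices of signs of the roots give nonsingular systems with linearly independent solutions. For $q=1$, it suffices instead that $M_1A_0^{-1}z\neq0$.*

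*Then Theorems 4.7 and 4.8 apply with $N=2^q$, the set $\Sigma$ does not meet $D$, and $x^\star$ is the principal-branch solution on $D$. Moreover,*
$$g_1-g_2=\min_{\sigma\ne(1,\dots,1)}2^{1-q}\sum_{I:\,\sigma_I=-1}g_{D_I}\;\ge\;g_D\quad\text{on }D. \tag{5.2}$$

*Proof.* Hypothesis 3.2 follows from (3.3). Let $\Omega$ be the Riemann surface of $t=(t_1,\dots,t_q)$ over $\Delta$. It is connected because a small loop about $\rho_j$ changes only the sign of $t_j$. So Hypothesis 4.1 holds.

For $q=1$, if the two branches of $x$ coincided, subtracting their equations would give $M_1x\equiv0$. They therefore differ at some point. Two distinct vectors satisfying $\ell x=1$ are linearly independent.

For $s\in D$ and $I\subset\{1,\dots,q\}$, define
$$G_I(s)=\sum_\sigma\sigma_I\,g\big(s,\sigma t(s)\big),$$
where $\sigma$ acts componentwise and $\sigma_\emptyset=1$. Then $G_I+\log|s|$ is harmonic on $D$. Complex conjugation preserves $g$ by uniqueness, so $G_I(\bar s)=G_I(s)$.

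Let $I\ne\emptyset$. Crossing the real axis at a point $s\notin\{\rho_j\}$ multiplies $t_j$ by the sign of $1-s/\rho_j$. The harmonic continuation of $G_I$ from above is therefore $\pm G_I$, with the sign of $\prod_{j\in I}(1-s/\rho_j)$. Where this sign is positive, $G_I$ extends harmonically. Where it is negative, the two boundary values are both opposite and equal, so they vanish.

For (S), $G_I\to0$ at the unit circle. For (F), $G_I$ is bounded at infinity because $\sum_\sigma\sigma_I=0$. These properties identify $G_I$ with $g_{D_I}$. Fourier inversion on $\{\pm1\}^q$ now gives
$$g(s,t)-g(s,\sigma t)=2^{1-q}\sum_{I:\,\sigma_I=-1}g_{D_I}(s).$$
For $\sigma\ne(1,\dots,1)$, the sum has $2^{q-1}$ terms, each at least $g_D(s)>0$. Hence $P_1(s)=(s,t(s))$, and (5.2) follows. ∎

For (F) with $q=1$, we have $g_D=\log|(1+t_1)/(1-t_1)|$. This proves (1.1).

**Remark 5.2 (The conditions are generic).** Let $B$ range over matrix polynomials of degree at most a fixed number. Let $M_j=X_jY_j^T$ with $X_j,Y_j\in\mathbb C^{n\times r_j}$, where $r_j\ge2^{j-1}$ and $\sum r_j<n$. Then the assumptions of Theorem 5.1 hold for almost all $(B,X_j,Y_j,z)$.

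This is clear for (3.3) and for the nonsingularity of $A_0$. Independence at a fixed nonreal $s$ is a Zariski-open condition, so one example suffices. Take the triangular system
$$x_\emptyset=1,\qquad x_I=t_{\max I}\,x_{I\setminus\{\max I\}}\quad(I\neq\emptyset),$$
padded with an identity block. It has $\operatorname{rank}M_j=2^{j-1}$, and its branches form a row-scaled Hadamard matrix.

The `gun` problem [1], expanded about a real point beyond both branch points, has the form (5.1) with $q=2$ and ranks in this range. We have not tested independence for its particular matrices. Such a test requires four linear solves at one parameter value.

**Effect of scaling.** Assume the setting of Theorem 5.1 with $B$ a polynomial, and apply (S) to $A(ws)$ with $w>\max|\rho_j|$. In the unscaled variable, (5.2) holds with $\Delta=\{|s|<w\}$. The domains $D_I$ grow with $w$, so their Green functions increase. Increasing $w$ thus enlarges the convergence region and improves the asymptotic factor, even after the branch points have entered the scaling disk. As $w\to\infty$, these Green functions converge to those for $\Delta=\mathbb C$. The original method (F) attains this limiting factor without a scaling parameter.

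## 6. Conclusions

The Taylor disk of $A$ is not the convergence region of infGMRES. For solutions with finitely many independent branches and a regular left inverse, the scaled method converges almost everywhere in its scaling disk. For algebraic solutions of this kind, the original method converges almost everywhere in the plane. The two largest values of $g$ on each fiber determine the limit and the exact rates.

Two questions remain. For dependent branches, or infinitely many branches, we have only the sufficient region of Theorem 3.6. We also make no claim about rounding errors, which may limit the attainable accuracy when the companion operator is unbounded.
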